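# Root-$n$ Inference for Stochastic Policies with Functional Treatments: How Precisely Can the Rest of the Curve Be Held Fixed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic policy for a functional treatment can tilt one basis coefficient while holding the rest of the curve fixed. Available root-$n$ theory for such policies assumes polynomial rates for nuisance functions of an infinite-dimensional argument. We determine what is possible when the outcome and the coefficient are bounded and the distribution is otherwise arbitrary. We ask that the policy change the mean of each feature of the rest of the curve, in a given symmetric convex class, by at most $\varepsilon$. Let $N(\varepsilon)$ be the fat-shattering dimension of that class.

When $n\ge CN(c\varepsilon)$, we construct a policy that meets this requirement, reproduces the conditional tilt to a prescribed constant accuracy, and needs no positivity assumption. Its effect has an exactly unbiased estimator with variance at most $C/n$ under every distribution. Conversely, for every policy that meets the requirement and raises the coefficient by a fixed amount, every estimator has worst-case error at least $c\min\{1,n^{-1/2}e^{cN(C\varepsilon)/n}\}$. For curves of Sobolev smoothness $\alpha>0$, the mean of the rest of the curve can therefore be held fixed to order $n^{-\alpha-1/2}$, and its distribution to Wasserstein distance of order $(\log n)^{-\alpha}$. Neither order can be improved.

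Under ignorability given finitely many covariate strata, the estimand is exactly a population causal effect. With continuous covariates, or when the rest of the curve is a confounder, it differs from a causal effect by an explicitly bounded amount. We do not give an efficient algorithm.

## 1 Introduction

Accelerometer studies record each participant's activity as a curve over the day. A basic question about these data is what would happen to health if people were more active during one part of the day and otherwise behaved as before. A useful answer requires a policy that

a) raises activity in the chosen way, using only curves that occur in the population;

b) leaves the rest of the curve alone; and

c) has an effect that can be estimated at the root-$n$ rate without modeling functions of an entire curve.

Methods for the average dose-response functional (Zhang et al., 2021; Tan et al., 2025; Wang et al., 2026) assign everyone the same curve, and so give up a) and b). Jiang et al. (2026) modify each observed curve deterministically, under a positivity condition. Barnard, Huling and Wolfson (2026) achieve both a) and b). They single out one basis coefficient and apply an exponential tilt (Kennedy, 2019; Díaz and Hejazi, 2020; Schindl et al., 2026) to its distribution given the covariates and the rest of the curve. Their central limit theorem requires this conditional density to be estimated faster than $n^{-1/4}$, together with a product rate involving the outcome regression. Both nuisance functions take a curve as an argument. They list avoiding conditional density estimation as an open problem.

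Related work on vector treatments also relies on nuisance rates. The closest in aim is Huang et al. (2026), who consider tilts that move one exposure and preserve the means of the others. Agniel et al. (2026) define policies by projection onto marginal constraints. Balancing methods can remove conditions on the treatment distribution. The efficiency theory of Hirshberg and Wager (2021), for example, does so by requiring the outcome regression error to lie in a Donsker class.

We determine how much of b) is compatible with a) and c) when the only distributional assumption is that the outcome and the coefficient are bounded. The analyst lists the features of the rest of the curve that should be preserved and chooses a tolerance $\varepsilon$. We show that the sample size needed for root-$n$ estimation is the fat-shattering dimension of those features at scale $\varepsilon$, up to constants in the dimension and the scale. The upper bound (Theorems 1 and 3) gives a relaxation of the policy of Barnard et al. whose effect is estimated without bias and without density estimation. It covers non-Donsker feature classes, as well as tolerances far below $n^{-1/2}$. The lower bound (Theorem 4) covers all policies with a nontrivial effect on the coefficient, so a different choice of estimand cannot avoid it.

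## 2 Background and rationale

### 2.1 Notation

We observe independent copies $O_1,\dots,O_n$ of $O=(X,A,Y)\sim P$, with covariates $X$, treatment $A\in L^2[0,T]$ and outcome $Y$. For a unit-norm policy basis $\gamma$, write
$$B=\langle A,\gamma\rangle,\qquad A^-=A-B\gamma,\qquad R=(X,A^-),\qquad Z=(B,R).$$
We call $R$ the *remainder*. It takes values in a Borel set $\mathcal R$. We impose one condition on the data.

- (**C1**: Boundedness) After rescaling, $0\le B\le1$ and $|Y|\le1$.

The model $\mathcal P$ consists of all laws of $(B,R,Y)$ on $[0,1]\times\mathcal R\times[-1,1]$.

### 2.2 Stochastic policies as reweightings

A policy that uses only naturally occurring curves is described by a density ratio $w=w(Z)\ge0$ with $Ew=1$. Its *effect* and its *dose* are
$$\tau(w)=E\{(w-1)Y\},\qquad D(w)=E\{(w-1)B\}.$$
Section 3.2 gives the causal reading of $\tau(w)$. A *rule* assigns a ratio $w_P$ to each $P$.

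For $\delta>0$, the policy of Barnard et al. that conditions on the whole remainder is the rule
$$w_\delta=\frac{e^{\delta B}}{E(e^{\delta B}\mid R)}.$$
Among ratios that preserve the law of $R$, it maximizes the *gain*
$$\Gamma(w)=\delta D(w)-E(w\log w),$$
which weighs dose against Kullback–Leibler divergence. Its gain is
$$\Gamma(w_\delta)=E\ell(R),\qquad \ell(R)=\log E(e^{\delta B}\mid R)-\delta E(B\mid R)\in[0,\delta].$$
Since $D(w)\ge\Gamma(w)/\delta$, a policy whose gain is bounded below has a dose that is bounded below.

### 2.3 Holding the remainder fixed at finite resolution

Let $\mathcal G$ be a linear space of bounded Borel functions on $\mathcal R$, called *features*, with a seminorm $\|\cdot\|$. The analyst chooses it, subject to one condition.

- (**C2**: Feature space) Constants belong to $\mathcal G$ and have seminorm zero. There is a countable $\mathcal G_0\subset\mathcal G$ such that each $f\in\mathcal G$ is a pointwise limit of $f_j\in\mathcal G_0$ with $\limsup_j\|f_j\|\le\|f\|$.

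The second part only ensures measurability. Conditions **C1** and **C2** are in force throughout. A ratio $w$ has *resolution* $\varepsilon$ if
$$|E\{(w-1)f(R)\}|\le\varepsilon\|f\|\qquad\text{for all }f\in\mathcal G.\tag{1}$$
Features of seminorm zero are preserved exactly. The space $\mathcal G$ is part of the description of the policy, and no regression function is assumed to belong to it.

Let $N(\varepsilon)$ be the supremum of the $N$ for which there are points $r_1,\dots,r_N$ with the following property: for every $s\in\{-1,1\}^N$, some $f$ with $\|f\|\le1$ has $f(r_j)=\varepsilon s_j$ for all $j$. This is the fat-shattering dimension of the unit ball (see Section S1.2). It is always at least one.

## 3 Causal estimands for functional treatments at finite resolution

### 3.1 Defining the stochastic policy

We balance the features within a random group of $M$ individuals and then average over the group. Three choices make this work.

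1. Averaging makes the estimand a polynomial of degree $M$ in $P$, so it has an unbiased estimator. The group's balance passes to the population with no sampling error.
2. Ordinary balancing weights can be unstable, because one individual with extreme features may absorb the imbalance of the whole group. We use a bounded loss, and restore convexity by optimizing over *mixtures* of features. A translation-invariant penalty then gives strong convexity without affecting balance.
3. Each individual receives a $\chi^2_1$ mass. This turns stability with respect to the masses into a variance bound over both the masses and the data.

The duality between approximate balance and penalized regression is standard (Hainmueller, 2012; Wang and Zubizarreta, 2020). Convexification by mixing is classical (Lindsay, 1983), and our penalty is the interaction term of a kernel score (Gneiting and Raftery, 2007). Choosing the estimand to suit the data goes back at least to Crump et al. (2009). Mentch and Hooker (2016) take the mean of a subsample statistic as the target of inference for random forests.

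Fix $\delta>0$ and an accuracy $\kappa\in(0,1)$. Set
$$\eta=\kappa/4,\qquad \Lambda=e^\delta+3+\frac{4(1+\delta)(e^\delta+\delta+1)}{\kappa},\qquad \lambda_0=e^{\Lambda+\delta+1},$$
and define
$$\lambda(s)=e^s-1-s,\qquad \psi(s)=(e^s-1)\min\{1,(\lambda_0+1-\lambda(s))_+\},\qquad L(s)=\int_0^s\psi .$$
Thus $L$ equals $\lambda$ on a large interval and is flat far from it. The policy is constructed as follows.

**Step 1.** Draw $Z_1,\dots,Z_M$ independently from $P$. Independently, let $g_1,\dots,g_M$ be absolute values of independent standard normal variables.

**Step 2.** Over finitely supported probability measures $\rho$ on $\mathcal G$, minimize
$$\mathcal L_g(\rho)=\frac1M\sum_{i=1}^Mg_i^2\left[\int L\{\delta B_i-f(R_i)\}\rho(df)+\eta\iint e^{-|f(R_i)-f'(R_i)|}\rho(df)\rho(df')\right]+\varepsilon\int\|f\|\rho(df).\tag{2}$$

**Step 3.** Along any minimizing sequence $\rho_j$, let
$$u_i=\lim_j\int\psi\{\delta B_i-f(R_i)\}\rho_j(df),\qquad w_P(z)=1+E(g_1^2u_1\mid Z_1=z).\tag{3}$$

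Lemma 1 in the supplement shows that $u_i$ is well defined. The ratio $w_P$ is a population quantity, determined by $P$ and the choices $(\mathcal G,\delta,\kappa,\varepsilon,M)$.

**Theorem 1.** *There are constants $c,C,W$, depending only on $(\delta,\kappa)$, such that the following hold for every $P\in\mathcal P$ and $\varepsilon>0$.*

*(a) For every $M$, we have $0\le w_P\le W$ and $Ew_P=1$, and $w_P$ has resolution $\varepsilon$.*

*(b) If $M\ge CN(c\varepsilon)$, then*
$$E\,|w_P-E(w_P\mid R)\,w_\delta|\le\kappa\qquad\text{and}\qquad\Gamma(w_P)\ge\Gamma(w_\delta)-\kappa .$$

The first inequality in (b) says that the new conditional law of $B$ given $R$ is, on average, within total variation $\kappa/2$ of the exponential tilt. The second says that the policy does not obtain its resolution by doing nothing. The original estimand is recovered in the limit, even with $\kappa$ fixed.

**Theorem 2.** *Fix $P$, $\delta$ and $\kappa$, and suppose that $\mathcal G$ is dense in $L^1$ of the law of $R$. Let $M\to\infty$ and $\varepsilon_M\to0$, with $N(t\varepsilon_M)=o(M)$ for every $t>0$. Then $\tau(w_P)\to\tau(w_\delta)$.*

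All proofs are in supplementary Section S1.

### 3.2 Estimand identification

Let the adjustment variable $V$ be either $X$ or $R$.

- (**A$_V$**: Consistency and ignorability given $V$) $E(Y\mid X,A)=m(V,A)$, where $m(v,a)=E\{Y(a)\mid V=v\}$ is a jointly measurable mean potential outcome.

Assumption **A$_X$** is the usual one for functional treatments. Assumption **A$_R$** corresponds to assumptions A1 and A3 of Barnard et al., which allow the rest of the curve to act as a confounder.

Put $\pi(V)=E(w_P\mid V)$ and $\mu_V=E(Y\mid V)$. Consider the intervention that enrolls each individual at random with probability $\pi(V)/W$. Each enrolled individual receives a new curve, drawn with density $w_P/\pi(V)$ relative to the observed law of $A$ given $V$. When $V=R$, this changes $B$ and nothing else. Let $\tau_V$ be the average causal effect among those enrolled.

**Proposition 1.** *Under **A$_V$**,*
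$$|\tau(w_P)-\tau_V|\le\inf_{f\in\mathcal G}\big\{\varepsilon\|f\|+W\,E|\mu_V-f(R)|\big\}.$$
*Suppose that $X$ takes finitely many values, whose indicators are features of seminorm zero. Then $\pi(X)=1$, and under **A$_X$**, $\tau(w_P)$ is exactly the causal effect of applying the policy to the whole population.*

No positivity assumption is used.

### 3.3 Choosing the features

Let $\{e_j\}$ be an orthonormal basis of the orthogonal complement of $\gamma$, and let
$$\mathcal E_\alpha=\Big\{\sum_jr_je_j:\ \sum_jj^{2\alpha}r_j^2\le1\Big\}$$
be the ellipsoid of Sobolev smoothness $\alpha$. In each example below, we add to the features a $k$-dimensional space $\mathcal H$ of bounded functions of $X$ that contains the constants. We take the seminorm modulo $\mathcal H$, so that $\mathcal H$ is preserved exactly.

**Proposition 2.** *The following hold for small $\varepsilon$, with constants in (a) and (b) depending only on $\alpha$.*

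*(a) If $\mathcal R=\mathcal X\times\mathcal E_\alpha$ with $\alpha\ge0$, and the features are $\langle v,A^-\rangle$ with norm $\|v\|_2$, then*
$$\varepsilon^{-2/(2\alpha+1)}\lesssim N(\varepsilon)\lesssim k+\varepsilon^{-2/(2\alpha+1)}.$$

*(b) If $\mathcal R=\mathcal X\times\mathcal E_\alpha$ with $\alpha>0$, and the features are the Lipschitz functions of $A^-$ with the Lipschitz seminorm, then*
$$\exp(c\varepsilon^{-1/\alpha})\le N(\varepsilon)\le k+\exp(C\varepsilon^{-1/\alpha}).$$

*(c) If $\mathcal R$ is compact and the features form the reproducing kernel Hilbert space of a continuous kernel, then $N(\varepsilon)\le2k+o(\varepsilon^{-2})$.*

In (a), resolution $\varepsilon$ means that the mean of $A^-$ moves by at most $\varepsilon$ in $L^2$. In (b), the law of $A^-$ moves by at most $\varepsilon$ in 1-Wasserstein distance. In (c), the law of $R$ moves by at most $\varepsilon$ in maximum mean discrepancy.

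## 4 Estimation

### 4.1 An unbiased estimator

For a group of $M$ observations, let
$$S=\sum_{i=1}^Mg_i^2u_iY_i,\qquad \bar S=M^{-1}E(S\mid O_1,\dots,O_M).$$
The conditional expectation is over the simulated masses only. For $n\ge M$, let $\hat\tau_n$ be the average of $\bar S$ over all subsets of $M$ observations.

To estimate the variance, split the sample into $\lfloor n/m\rfloor$ blocks of size $m=\lceil\sqrt{nM}\rceil$ and compute the estimator in each block. Let $\hat\sigma^2$ be $m$ times the sample variance of these estimates.

**Theorem 3.** *There is $C=C(\delta,\kappa)$ such that the following hold for every feature space, every $\varepsilon>0$, every $n\ge M\ge1$ and every $P\in\mathcal P$.*

*(a) $E\hat\tau_n=\tau(w_P)$ and $\operatorname{Var}(\hat\tau_n)\le C/n$.*

*(b) The efficient influence function of $P\mapsto\tau(w_P)$ is $\varphi(o)=E(S\mid O_1=o)-ES$. It satisfies $\sigma^2:=E\varphi^2\le C$, and*
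$$E\Big\{\hat\tau_n-\tau(w_P)-\frac1n\sum_{i=1}^n\varphi(O_i)\Big\}^2\le\frac{CM}{n^2}.$$

*(c) If $M/n\to0$, then $\sqrt n\{\hat\tau_n-\tau(w_P)\}/\hat\sigma\to N(0,1)$ in distribution, uniformly over all $(P,\mathcal G,\varepsilon)$ with $\sigma\ge\sigma_0>0$. If $\operatorname{Var}(Y\mid Z)\ge\sigma_{\min}^2$, then $\sigma\ge\sigma_{\min}|D(w_P)|$.*

A bounded U-statistic of order $M$ can have variance of order $M/n$. Part (a) removes the factor $M$, which lets the group be as large as the sample. The proof uses a Poincaré inequality for $\chi^2_1$-weighted samples, analogous to that of Stannat (2000) for the Dirichlet process (see also Last and Picker, 2026). The passage from (a) to (b) is the projection argument used by Wager and Athey (2018).

**Corollary 1.** *Assume **A$_V$**, $M/n\to0$ and $\sigma\ge\sigma_0>0$. Wald intervals based on $\hat\tau_n$ and $\hat\sigma$ have uniformly correct asymptotic coverage for $\tau_V$ in each of the following cases.*

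1. *$V=X$ has finitely many values, whose indicators have seminorm zero.*
2. *$V=X\in[0,1]^p$, and $\mu_X$ lies in a fixed Hölder ball of order $s>p/2$. Piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid of $k_n$ cells have seminorm zero, where $n^{p/(2s)}\ll k_n\ll n$.*
3. *$V=R$, $\|\mu_R\|$ is bounded, and $\varepsilon=o(n^{-1/2})$.*

Cases 1 and 2 place no smoothness condition on the law of the curve or on how the outcome depends on it. In case 3, the requirement $CN(c\varepsilon)\le M=o(n)$ can be met whenever $N(\varepsilon)=o(\varepsilon^{-2})$, as in Proposition 2(c). This gives inference for a policy that changes only $B$, under the identifying assumptions of Barnard et al., with no regularity condition on the treatment distribution.

### 4.2 A lower bound for all policies

Let $\mathcal P_0\subset\mathcal P$ consist of the laws under which $R$ has finite support, $Y\in\{-1,1\}$, $B\in\{0,1\}$ and $P(B=1\mid R)\in\{1/4,3/4\}$. Overlap is strong under these laws.

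**Theorem 4.** *Let $\varepsilon>0$ and $d\in(0,1]$. Let $P\mapsto w_P$ be any rule with resolution $\varepsilon$ and $D(w_P)\ge d$ for all $P\in\mathcal P_0$. Then every estimator $\tilde\tau_n$ satisfies*
$$\sup_{P\in\mathcal P_0}E|\tilde\tau_n-\tau(w_P)|\ \ge\ c\,d\,\min\left\{1,\ \frac1{\sqrt n}\exp\left(\frac{c\,d\,N(32\varepsilon/d)}{n}\right)\right\},$$
*where $c>0$ is an absolute constant.*

The proof combines random-sign confounding (Robins et al., 2009) with polynomial moment matching (Wu and Yang, 2019). Zeng et al. (2024) used moment matching for the average treatment effect with many discrete covariate levels. Here the estimand is not specified in advance, so the two priors must separate the effects of all admissible rules at once.

The exact tilt $w_\delta$ has resolution $\varepsilon$ for every $\varepsilon$. When $\mathcal R$ is infinite, its effect therefore has no uniformly consistent estimator over $\mathcal P$, in line with Robins and Ritov (1997). Some relaxation is necessary.

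On $\mathcal P_0$ we have
$$\Gamma(w_\delta)\ge\Gamma_0:=\min_{p\in\{1/4,3/4\}}\{\log(1-p+pe^\delta)-p\delta\}>0 .$$
Fix $\kappa<\min(1,\Gamma_0)$. Call a sequence $\varepsilon_n$ *attainable* if, for large $n$, there are rules of resolution $\varepsilon_n$ with $\Gamma(w_P)\ge\Gamma(w_\delta)-\kappa$ for all $P$, whose effects can be estimated with mean absolute error $O(n^{-1/2})$ uniformly over $\mathcal P$.

**Corollary 2.** *There are $c,C$, depending only on $(\delta,\kappa)$, such that $\varepsilon_n$ is attainable if $N(c\varepsilon_n)\le n/C$ for large $n$, and only if $N(C\varepsilon_n)=O(n)$. Even uniform consistency requires $N(C\varepsilon_n)=O(n\log n)$.*

*In particular, for fixed $k$, the smallest attainable order of $\varepsilon_n$ is $n^{-\alpha-1/2}$ in Proposition 2(a) and $(\log n)^{-\alpha}$ in Proposition 2(b).*

## 5 Discussion

The cost of a policy for a functional treatment is set by what it promises to hold fixed. Under **C1** alone, root-$n$ estimation is compatible with preserving a number of features proportional to $n$ exactly. It is also compatible with preserving the mean of a smooth curve more precisely than that mean can be estimated. Preserving the whole distribution of the curve to Wasserstein accuracy $\varepsilon$ requires a sample of size exponential in $\varepsilon^{-1/\alpha}$.

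The results have three limitations. First, the intervals concern the finite-resolution policy. Its effect converges to that of the exact tilt under the conditions of Theorem 2, but not uniformly in $P$. Second, our constants grow quickly as $\kappa\to0$, and although (2) is convex, it is infinite-dimensional. We have not given an efficient algorithm or a numerical study. Third, we do not treat measured time-varying confounders that respond to earlier treatment.

---

# Supplementary Materials

## S1 Theoretical Results and Proofs

We write $|\cdot|_2$ for the Euclidean norm and $\bar g=M^{-1}\sum_ig_i^2$. The following facts are immediate from the definitions and from $|s|-1\le\lambda(s)\le e^{|s|}$.

- (F1) $\psi$ is Lipschitz with compact support, and $\psi(s)$ lies between $0$ and $e^s-1$. Also $L\ge0$, and $L=\lambda_0+1/2$ outside a compact set.
- (F2) If $|s|\le\Lambda+\delta+1$, then $\psi(s)=e^s-1$ and $L(s)=\lambda(s)$.
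- (F3) If $|s|\ge\Lambda-\delta$, then $L(s)\ge\min\{\lambda(s),\lambda_0\}\ge\Lambda-\delta-1$.

### S1.1 Lemma 1

**Lemma 1.** *There is $K=K(\delta,\kappa)$ such that the following hold for all $Z_1,\dots,Z_M$ and all $g\in[0,\infty)^M$. Set $u_i=0$ when $g_i=0$.*

*(i) If $g_i>0$, the limit $u_i$ in (3) exists and does not depend on the minimizing sequence. It is measurable, and $-1\le u_i\le K$, with $K\ge1$.*

*(ii) $|M^{-1}\sum_ig_i^2u_ih(R_i)|\le\varepsilon\|h\|$ for every $h\in\mathcal G$.*

*(iii) The vector $v(g)=(g_iu_i)_{i\le M}$ satisfies $|v(g)-v(g')|_2\le K|g-g'|_2$. If $g_i=0$, then $v(g)$ does not depend on $Z_i$.*

*Proof.* Let $\mathbb H$ be the Sobolev space on $\mathbb R$ with $\|h\|_{\mathbb H}^2=\frac12\int(h^2+h'^2)$. Its reproducing kernel is $e^{-|x-x'|}$. Put
$$G_i(\rho)=\int e^{-|f(R_i)-\,\cdot\,|}\rho(df),$$
which lies in the unit ball of $\mathbb H$. By (F1), the functions $L_i=L(\delta B_i-\cdot)-\lambda_0-\frac12$ and $\psi_i=\psi(\delta B_i-\cdot)$ belong to $\mathbb H$, with norms that depend only on $(\delta,\kappa)$.

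The $i$th bracket in (2) equals
$$\lambda_0+\tfrac12+\langle L_i,G_i(\rho)\rangle+\eta\|G_i(\rho)\|_{\mathbb H}^2 .$$
It is Lipschitz in $G_i(\rho)$ with constant $K_1=\|L_i\|_{\mathbb H}+2\eta$. The integral in (3) equals $\langle\psi_i,G_i(\rho_j)\rangle$. All terms of $\mathcal L_g$ other than the squared norms are affine in $\rho$. Evaluating at $(\rho+\rho')/2$ therefore gives
$$\mathcal L_g(\rho)+\mathcal L_g(\rho')-2\inf\mathcal L_g\ \ge\ \frac{\eta}{2M}\sum_ig_i^2\|G_i(\rho)-G_i(\rho')\|_{\mathbb H}^2.\tag{4}$$

(i) By (4), if $g_i>0$, then $G_i(\rho_j)$ is Cauchy along every minimizing sequence, and the limit is the same for all of them. The bounds on $u_i$ follow from (F1).

By **C2**, the infimum is unchanged if $\rho$ is restricted to the countable set of rational mixtures on $\mathcal G_0$. Enumerate this set, and let $\hat\rho_j$ be its first element with $\mathcal L_g(\hat\rho_j)\le\inf\mathcal L_g+j^{-2}$. This choice is measurable, and hence so is $u_i$.

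(ii) Translate $\rho_j$ by $th$. The double integrals in (2) are unchanged, and the last term increases by at most $\varepsilon|t|\|h\|$. Expanding $L$ and letting $j\to\infty$ gives
$$0\le-\frac tM\sum_ig_i^2u_ih(R_i)+\varepsilon|t|\|h\|+O(t^2).$$
Divide by $|t|$ and let $t\to0$ from each side.

(iii) Let $\rho_j$ and $\rho_j'$ be minimizing sequences for $g$ and $g'$, and put $\Delta_i=\|G_i(\rho_j)-G_i(\rho_j')\|_{\mathbb H}$. By (4),
$$\frac\eta{2M}\sum_ig_i^2\Delta_i^2\le\mathcal L_g(\rho_j')-\mathcal L_g(\rho_j)+o(1).$$
Add the corresponding inequality for $g'$. The seminorm terms cancel, leaving
$$\frac\eta2\sum_i(g_i^2+g_i'^2)\Delta_i^2\le K_1\sum_i|g_i-g_i'|(g_i+g_i')\Delta_i+o(1).$$
With $y_j^2=\sum_i(g_i+g_i')^2\Delta_i^2$, the Cauchy–Schwarz inequality gives $\eta y_j^2/4\le K_1|g-g'|_2\,y_j+o(1)$. Hence $\limsup_jy_j\le4K_1|g-g'|_2/\eta$.

Since $v_i(g)=\lim_jg_i\langle\psi_i,G_i(\rho_j)\rangle$, including when $g_i=0$, we obtain
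$$|v(g)-v(g')|_2\le\|\psi\|_{\mathbb H}(1+4K_1/\eta)\,|g-g'|_2 .$$
Finally, if $g_i=0$, then $Z_i$ does not appear in (2). ∎

### S1.2 Lemma 2

A class $t$-*shatters* $r_1,\dots,r_N$ if there are levels $h_j$ such that, for each sign vector $s$, some member $f_s$ has $s_j\{f_s(r_j)-h_j\}\ge t$ for all $j$. Let $\operatorname{fat}(t)$ be the largest such $N$. We use Theorem 1 of Mendelson and Vershynin (2003):

> There are absolute constants $c_0,C_0$ such that, for $0<t<1$, a class of functions bounded by one has a $t$-net of size at most $(2/t)^{C_0\operatorname{fat}(c_0t)}$ in $L^2$ of any probability measure.

For the unit ball of $\mathcal G$, we have $\operatorname{fat}(t)=N(t)$. The inequality $N(t)\le\operatorname{fat}(t)$ is clear. For the converse, $(f_s-f_{-s})/2$ satisfies the shattering inequalities with levels zero. Now take a convex combination of the two functions whose sign vectors differ only in the last coordinate. This makes the value at $r_N$ any prescribed number in $[-t,t]$ and keeps the other inequalities. Repeating this coordinate by coordinate gives exact interpolation.

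Write $[x]_b=\max\{-b,\min(x,b)\}$.

**Lemma 2.** *Let $b\ge1$ and $\zeta>0$. Let $F(z,x)$ be measurable, bounded by $b$ and $b$-Lipschitz in $x$, with $F(z,x)=F(z,[x]_b)$. Let $\hat\rho$ be a probability measure on a fixed countable subset of $\mathcal G$, depending measurably on $(Z_i,g_i)_{i\le M}$, with $\varepsilon\int\|f\|\,d\hat\rho\le b(1+\bar g)$. There are $c,C$, depending only on $(b,\zeta)$, such that $M\ge CN(c\varepsilon)$ implies*
$$E\int\Big|\frac1M\sum_ig_i^2F\{Z_i,f(R_i)\}-\int F\{z,f(r)\}\,dP(z)\Big|\,\hat\rho(df)\le\zeta .$$

*Proof.* The functions with $\|f\|>\Theta/\varepsilon$ have $\hat\rho$-mass at most $b(1+\bar g)/\Theta$, and the integrand is at most $b(1+\bar g)$. Since $E(1+\bar g)^2\le6$, they contribute at most $6b^2/\Theta$.

By symmetrization with independent signs $\xi_i$, the other functions contribute at most
$$2E\sup_{\|f\|\le\Theta/\varepsilon}\Big|\frac1M\sum_i\xi_ig_i^2F\{Z_i,f(R_i)\}\Big|,$$
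where the supremum is over the countable subset. Clipping does not increase the shattering dimension. Hence the class of functions $[f]_b/b$ with $\|f\|\le\Theta/\varepsilon$ has a $t$-net in empirical $L^2$ whose logarithmic size is at most
$$H=C_0N(c_0bt\varepsilon/\Theta)\log(2/t).$$

Condition on $(Z_i,g_i)_{i\le M}$ and put $\varsigma=(M^{-1}\sum_ig_i^4)^{1/2}$. Passing to the net changes each average by at most $b^2t\varsigma$. By the sub-Gaussian maximal inequality, the expected maximum over the net is at most $b\varsigma\sqrt{2(H+1)/M}$. Since $E\varsigma\le\sqrt3$, the total is at most
$$6b^2/\Theta+2\sqrt3\,\big\{b^2t+b\sqrt{2(H+1)/M}\big\}.$$
Choose $\Theta$ large, then $t$ small, and then $C$ large, using $N\ge1$. ∎

### S1.3 Theorem 1

The construction is symmetric in the members of the group. Hence, for bounded $h$,
$$E\{(w_P-1)h(Z)\}=E\Big\{\frac1M\sum_ig_i^2u_ih(Z_i)\Big\}.\tag{5}$$
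Part (a) follows from Lemma 1(i) and (ii) and $Eg_1^2=1$, with $W=1+K$. We now prove (b), writing $w=w_P$ and $\zeta=\kappa/4$.

**Two laws for $(Z,f)$.** With $\hat\rho_j$ as in Lemma 1, define
$$\mathbb E_jF=E\int\frac1M\sum_ig_i^2F(Z_i,f)\,\hat\rho_j(df),\qquad\mathbb E_j^\perp F=E\iint F(z,f)\,dP(z)\,\hat\rho_j(df).$$
Both are probability laws under which $Z\sim P$. Under the second, $Z$ and $f$ are independent. Write $x=f(R)$ and $s=\delta B-x$. By (5) and dominated convergence,
$$\mathbb E_j\{1+\psi(s)\mid Z\}\to w\quad\text{boundedly and in }L^1(P).\tag{6}$$
Below, $o(1)$ refers to $j\to\infty$.

**Two consequences of optimality.** Comparison with the point mass at $f=0$ gives $\mathcal L_g(\hat\rho_j)\le e^\delta\bar g+j^{-2}$. Thus $\hat\rho_j$ satisfies the condition of Lemma 2 for any $b\ge e^\delta$, and
$$\mathbb E_jL(s)\le e^\delta+o(1).\tag{7}$$

Next, compare $\hat\rho_j$ with its image under $f\mapsto(1-t)f$, where $t=1/j\le1/2$. The seminorm term does not increase. Each double integral increases by at most $t$, because $e^{-(1-t)y}-e^{-y}\le tye^{-y/2}\le t$ for $y\ge0$. By (F1),
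$$L(s+tx)=L(s)+tx\psi(s)+O(t^2)$$
uniformly in $(B,x)$, since $L(s+tx)=L(s)$ and $\psi(s)=0$ for all large $|x|$. Near-optimality therefore gives $\mathbb E_j\{x\psi(s)\}\ge-\eta-o(1)$. Together with (6) and $D(w)\le1$, this yields
$$\mathbb E_j\{s\psi(s)\}\le\delta D(w)+\eta+o(1)\le\delta+1+o(1).\tag{8}$$

**Large values of $f$.** Let $\chi(x)=\min\{1,(\Lambda+1-|x|)_+\}$. Where $\chi(x)>0$, (F2) applies. Where $\chi(x)<1$, we have $|s|\ge\Lambda-\delta$. By (F3), (7), (8) and $s\psi(s)\ge0$,
$$\vartheta_j:=\mathbb E_j\big[\{1-\chi(x)\}\{1+|\psi(s)|\}\big]\le\frac{e^\delta+\delta+1}{\Lambda-\delta-1}+o(1)\le\frac{\kappa}{4(1+\delta)}+o(1).\tag{9}$$

**The conditional law of $B$.** Put $c_j(r)=E\int\chi\{f(r)\}e^{-f(r)}\hat\rho_j(df)$, and let $|h|\le1$. Apply Lemma 2 to $h(Z)\chi(x)e^{\delta B-x}$. Its $\mathbb E_j^\perp$-mean is $E\{h\,e^{\delta B}c_j(R)\}$. By (F2), its $\mathbb E_j$-mean is within $\vartheta_j$ of $\mathbb E_j[h\{1+\psi(s)\}]$. The constants do not depend on $h$, so (6) gives
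$$E|w-e^{\delta B}c_j(R)|\le\zeta+\vartheta_j+o(1).$$
The linear map $h\mapsto E(h\mid R)w_\delta$ is a contraction of $L^1(P)$ that fixes $e^{\delta B}c_j(R)$. Hence
$$E|w-E(w\mid R)w_\delta|\le2\zeta+2\limsup_j\vartheta_j\le\kappa.\tag{10}$$

**The gain.** Let $\Xi(y)=y\log y-y+1$. By (6) and Jensen's inequality,
$$E(w\log w)=E\Xi(w)\le\mathbb E_j\Xi\{1+\psi(s)\}+o(1).$$
The function $u\mapsto su-\Xi(1+u)$ is concave and vanishes at $u=0$. It has maximum $\lambda(s)$, attained at $u=e^s-1$. By (F1) and (F2), it follows that
$$s\psi(s)-\Xi\{1+\psi(s)\}\ge\chi(x)\lambda(s).$$
The first inequality in (8) now gives $\Gamma(w)\ge\mathbb E_j\{\chi(x)\lambda(s)\}-\eta-o(1)$.

Direct minimization shows that $\min_xE\{\lambda(\delta B-x)\mid R\}=\ell(R)$. Therefore $\chi(x)\{\lambda(s)-\ell(R)\}$ has nonnegative $\mathbb E_j^\perp$-mean. Applying Lemma 2 to this function and using $0\le\ell\le\delta$,
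$$\Gamma(w)\ge E\ell(R)-\delta\limsup_j\vartheta_j-\zeta-\eta\ge\Gamma(w_\delta)-\kappa .$$
In both uses of Lemma 2, $b$ depends only on $(\delta,\kappa)$. ∎

### S1.4 Theorem 2

Under the hypotheses, Lemma 2 applies for every fixed $b$ and $\zeta$ once $M$ is large. Limits below are taken first as $j\to\infty$ and then as $M\to\infty$.

For a finitely supported measure $\rho$ on the bounded Borel functions, let $\mathcal J(\rho)$ be the $P$-expectation of the bracket in (2), and let $\mathcal J^*$ be its infimum. Since $\mathcal G$ is dense and the integrands are Lipschitz, $\mathcal J^*$ is approached by measures on $\mathcal G$. For each fixed such $\rho$,
$$E\inf\mathcal L_g\le\mathcal J(\rho)+\varepsilon_M\int\|f\|\,d\rho .$$
Hence $\limsup E\mathcal L_g(\hat\rho_j)\le\mathcal J^*$.

Apply Lemma 2 to $\hat\rho_j$ with the function $L(\delta B-x)$. Apply it also to the law of $f-f'$ under $\hat\rho_j\otimes\hat\rho_j$, with the function $\max(e^{-|x|},e^{-b})$ and $b$ arbitrarily large. Dropping the nonnegative seminorm term gives
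$$\limsup E\mathcal J(\hat\rho_j)\le\mathcal J^*.$$

For any $\rho$, replace each $f$ by $f\,1\{|f|\le\Lambda\}$, and let $\theta(r)=\rho\{|f(r)|>\Lambda\}$. By (F3), the first term of the bracket falls by at least
$$\{\Lambda-\delta-1-\lambda(\delta)\}\theta(R)=(\Lambda-e^\delta)\theta(R)\ge3\theta(R).$$
The second term rises by at most $2\theta(R)$. Therefore $E\theta(R)\le\mathcal J(\rho)-\mathcal J^*$.

It follows that $\mathbb E_j^\perp\{1-\chi(x)\}\to0$. By Lemma 2 and the boundedness of $\psi$, we also have $\vartheta_j\to0$. The first inequality in (10), now with $\zeta$ arbitrarily small, gives
$$E|w_P-\pi_Mw_\delta|\to0,\qquad\text{where }\pi_M=E(w_P\mid R).$$
The functions $\pi_M$ are uniformly bounded, and $E\{(\pi_M-1)f(R)\}\to0$ for $f\in\mathcal G$ by (1). By density, the same holds for every integrable $f$. Taking $f(R)=E(w_\delta Y\mid R)$ shows that $E(w_PY)\to E(w_\delta Y)$. ∎

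### S1.5 Proposition 1

Among those enrolled, $V$ has density $\pi(V)$ relative to its population law. Given $V$, their mean outcome is $E(w_PY\mid V)/\pi(V)$ with the intervention, by **A$_V$**, and $\mu_V$ without it. Thus $\tau_V=E(w_PY)-E(w_P\mu_V)$, and
$$\tau(w_P)-\tau_V=E\{(w_P-1)\mu_V\}.$$
Write $\mu_V=f+(\mu_V-f)$, and use (1) and $|w_P-1|\le W$. For the last statement, (1) applied to the stratum indicators gives $\pi(X)=1$. The enrolled are then a random sample of the population, and the displayed difference is zero. ∎

### S1.6 Proposition 2

Consider features $\langle v,\Phi(r)\rangle$ with norm $\|v\|$, where $\Phi$ takes values in a Hilbert space. Suppose that every $\Phi(r)$ lies within $\varrho_j$ of a fixed $j$-dimensional subspace. Let $\Phi^\perp$ be the component of $\Phi$ orthogonal to that subspace. We claim that
$$N(\varepsilon)\le\max\{2(k+j),\ 4\varrho_j^2/\varepsilon^2\}.\tag{11}$$

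Suppose that $N\ge2(k+j)$ points are shattered. Let $\Pi$ project $\mathbb R^N$ onto the vectors orthogonal to the evaluations of $\mathcal H$ and of the $j$ coordinates of $\Phi$ in the subspace. Its rank is at least $N/2$. For each sign vector $s$,
$$\varepsilon\,s^\top\Pi s=\sum_l(\Pi s)_lf_s(r_l)\le\Big\|\sum_l(\Pi s)_l\Phi^\perp(r_l)\Big\|.$$
For uniform $s$, the left side has mean at least $\varepsilon N/2$, and the right side has mean square at most $N\varrho_j^2$. This proves (11).

(a) Take $\varrho_j=j^{-\alpha}$ and $j=\lceil\varepsilon^{-2/(2\alpha+1)}\rceil$. For the lower bound, fix $X$ and use the points $N^{-\alpha}e_l$, $l\le N$. They are shattered by $v=\varepsilon N^\alpha\sum_ls_le_l$ whenever $\varepsilon N^{\alpha+1/2}\le1$.

(b) Any $2\varepsilon$-separated subset of $\mathcal E_\alpha$ is shattered, by Lipschitz extension. Conversely, partition $\mathcal E_\alpha$ into $N'$ sets of radius at most $\varepsilon/2$. Every unit feature is uniformly within $\varepsilon/2$ of a fixed space of dimension at most $k+N'$.

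If more than $k+N'$ points were shattered, some vector $y\ne0$ would be orthogonal to the evaluations of that space. Taking $s_l=\operatorname{sign}(y_l)$ would give $\varepsilon\sum_l|y_l|\le(\varepsilon/2)\sum_l|y_l|$, which is impossible. The result follows because the logarithms of the packing and covering numbers of $\mathcal E_\alpha$ have order $\varepsilon^{-1/\alpha}$ (Kolmogorov and Tikhomirov, 1959).

(c) The image $\Phi(\mathcal R)$ is compact, so the subspaces can be chosen with $\varrho_j\to0$. Apply (11) with $j$ fixed and arbitrarily large. ∎

### S1.7 Theorem 3 and Corollary 1

**(a)** The $u_i$ do not depend on the outcomes. Applying (5) to $h(Z)=E(Y\mid Z)$ gives $ES=M\tau(w_P)$, so $\hat\tau_n$ is unbiased.

For fixed data, regard $S=\sum_ig_iv_i(g)Y_i$ as a function of $g$. By Lemma 1,
$$|S(g)-S(g')|\le K(|g|_2+|g'|_2)\,|g-g'|_2.\tag{12}$$
Hence $S$ is differentiable almost everywhere, with $|\nabla S|_2\le2K|g|_2$.

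Let $S^{(i)}$ be the value of $S$ when $g_i$ is set to zero. By Lemma 1(iii), it does not depend on $(O_i,g_i)$. The Efron–Stein inequality for the independent pairs $(O_i,g_i)$ gives
$$\operatorname{Var}(S)\le\sum_iE(S-S^{(i)})^2 .$$
Fix everything except $g_i$, and write $S-S^{(i)}=h(g_i)$. The function $h$ is locally Lipschitz with $h(0)=0$. Its odd extension is therefore locally Lipschitz and has mean zero under the standard normal law. The Gaussian Poincaré inequality gives $Eh(g_i)^2\le Eh'(g_i)^2$. Summing over $i$,
$$\operatorname{Var}(S)\le E|\nabla S|_2^2\le4K^2M,\qquad\text{and so}\qquad\operatorname{Var}(\bar S)\le4K^2/M.\tag{13}$$

In the Hoeffding decomposition of $\bar S$, let $V_j$ be the total variance of the terms of order $j$, so that $\sum_jV_j=\operatorname{Var}(\bar S)$. The corresponding component of $\hat\tau_n$ has variance
$$V_j\binom Mj\Big/\binom nj\le(M/n)^jV_j.\tag{14}$$
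The components are orthogonal. Summing over $j\ge1$ gives $\operatorname{Var}(\hat\tau_n)\le4K^2/n$.

**(b)** The first-order component of $\hat\tau_n$ is $n^{-1}\sum_i\varphi(O_i)$. We have $\sigma^2=MV_1\le4K^2$. Summing (14) over $j\ge2$ bounds the mean square of the other components by $4K^2M/n^2$.

The estimand is $\int\bar S\,dP^{\otimes M}$, where $\bar S$ is bounded, symmetric and free of $P$. Its derivative along $dP_t=(1+th)\,dP$, for bounded $h$ with mean zero, is $E(\varphi h)$. The model is nonparametric, so $\varphi$ is the efficient influence function.

**(c)** Since $S^{(1)}$ is independent of $O_1$,
$$\varphi(o)=E(S-S^{(1)}\mid O_1=o)-E(S-S^{(1)}).$$
By (12), $|S-S^{(1)}|\le2Kg_1|g|_2$, and so $|\varphi|\le4K\sqrt M$. The Berry–Esseen error for $\sum_i\varphi(O_i)/(\sigma\sqrt n)$ is therefore $O(\sqrt{M/n}/\sigma)$. Together with (b), this gives uniform asymptotic normality when the true $\sigma$ is used.

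In each block of size $m$, $\sqrt m$ times the estimation error is a sum of two terms. The first is $m^{-1/2}\sum_i\varphi(O_i)$. It has variance $\sigma^2$ and fourth moment at most $3\sigma^4+16K^2M\sigma^2/m$, which is bounded. The second has mean square at most $4K^2M/m\to0$. The blocks are independent and their number tends to infinity. By Chebyshev's and Markov's inequalities, $\hat\sigma^2-\sigma^2\to0$ in probability, uniformly.

Finally, $\varphi(O)$ equals $\{w_P(Z)-1\}Y$ plus a function of $Z$. Hence
$$\sigma^2\ge E\{(w_P-1)^2\operatorname{Var}(Y\mid Z)\}\ge\sigma_{\min}^2D(w_P)^2 .$$

**Corollary 1.** By Proposition 1, $|\tau(w_P)-\tau_V|$ is zero in case 1. It is $O(k_n^{-s/p})$ in case 2, by Taylor approximation on each cell. It is at most $\varepsilon\|\mu_R\|$ in case 3. In each case it is $o(n^{-1/2})$ uniformly, so (c) applies. ∎

### S1.8 Theorem 4 and Corollary 2

Let $r_1,\dots,r_N$ be shattered at scale $32\varepsilon/d$. We prove the bound with this $N$. If the dimension is infinite, let $N\to\infty$.

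Suppose that $R$ is supported on these points, and write $dQ=w_P\,dP$. Choosing the signs of $Q(r_j)-P(r_j)$ in (1) gives
$$\sum_j|Q(R=r_j)-P(R=r_j)|\le d/32.\tag{15}$$

**A signed measure with vanishing moments.** Put $\omega=100n/N$ and $J=\lfloor d/(112000\,\omega)\rfloor$, and let $p_k(x)=e^{-x}x^k/k!$. We construct a signed measure $\nu$ with mass one at $\omega$ and masses $-c_l$ at points $x_l>\omega$, $1\le l\le J$, such that
$$\sum_{l=1}^J|c_l|\le\frac d{1000},\qquad\sum_{k\ge1}\Big|\int p_k\,d\nu\Big|\le2e^{-J}.\tag{16}$$
If $J=0$, the point mass at $\omega$ suffices. Otherwise take the Chebyshev nodes
$$x_l=\frac J{16}\sin^2\Big(\frac{l\pi}{2J}\Big)\ge\frac{l^2}{16J},\qquad l=0,\dots,J,$$
and note that $\omega\le x_1/2$. Let $c_l$ be the value at $\omega$ of the $l$th Lagrange basis polynomial for these nodes. Since $x_0=0$, we have $\int x^m\,d\nu=0$ for $1\le m\le J$.

The barycentric weights of these nodes are proportional to $(-1)^l$, halved at the two endpoints (Berrut and Trefethen, 2004). Also $c_0=\prod_{l\ge1}(1-\omega/x_l)\in(0,1)$. Thus, for $l\ge1$,
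$$|c_l|\le\frac{2\omega}{x_l-\omega}\le\frac{64\,\omega J}{l^2},$$
which gives the first bound in (16).

For the second bound, expand $p_k$ in powers of $x$. Powers $1,\dots,J$ integrate to zero. The measure $\nu$ has total variation at most two and is supported in $[0,J/16]$. Hence the sum in (16) is at most
$$2\sum_{m>J}\frac{(J/8)^m}{m!}\le2\sum_{m>J}(e/8)^m\le2e^{-J}.$$

**Two priors.** Independently for each cell $j$, draw a uniform sign $s_j$ and an independent intensity $\omega_j$ with law $z^{-1}(\omega/x)|\nu|(dx)$. Here $z\ge1$ is the normalizing constant. Set
$$P(R=r_j)=\frac{\omega_j}{\sum_i\omega_i},\qquad P(B=1\mid R=r_j)=\frac12+\frac{s_j}4,\qquad\beta=\min\Big\{\frac12,\frac{e^{J/2}}{35\sqrt n}\Big\}.$$
In a cell of *type 0*, let $E(Y\mid B,R=r_j)=\beta s_j$. In a cell of *type 1*, let $E(Y\mid B,R=r_j)=\beta(B-1/2)$.

Under prior 0, a cell has type 0 if $\nu\{\omega_j\}>0$ and type 1 otherwise. Under prior 1, the types are exchanged. Both priors are supported on $\mathcal P_0$.

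**Separation of the effects.** Call a cell *light* if $\omega_j=\omega$, and let $U$ be the set of the other cells. By (16), the expected size of $U$ is at most $Nd/1000$, and its expected total intensity is at most $N\omega d/1000$. By Markov's inequality, with probability at least $1-0.066$,

- at least $N/2$ cells are light, and
- the total intensity of $U$ is at most $N\omega d/64$.

On this event $P(U)\le d/32$, and (15) gives $P(U)+Q(U)\le3d/32$. The two regression functions differ by at most $3\beta/2$, and all light cells have type $t$ under prior $t$. By (15) and $D(w_P)\ge d$,
$$\tau(w_P)\le\frac{\beta d}{32}+\frac{9\beta d}{64}<\frac{\beta d}4\ \ \text{under prior 0},\qquad\tau(w_P)\ge\beta d-\frac{9\beta d}{64}>\frac{3\beta d}4\ \ \text{under prior 1}.\tag{17}$$

**Closeness of the data distributions.** Draw a sample from $P$ whose size is Poisson with mean $\sum_j\omega_j$. Under either prior, the data in different cells are then independent.

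Let $\mathsf M_k^t$ be the law of $k$ pairs $(B,Y)$ from a cell of type $t$, averaged over $s_j$. For one observation, both types give
$$E(2B-1)=0,\qquad EY=0,\qquad E\{(2B-1)Y\}=\beta/2 .$$
Hence $\mathsf M_k^0=\mathsf M_k^1$ for $k\le1$.

Two laws on $\{-1,1\}$ with means $y,y'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $(y-y')^2/(1-y'^2)$. Conditioning on $s_j$ and on the values of $B$, we find that the divergence between $\mathsf M_k^0$ and $\mathsf M_k^1$ is at most $3k\beta^2$ in either direction.

Let $\alpha_k^\pm$ be the probability that a cell has $k$ observations and that $\nu\{\omega_j\}$ has sign $\pm$. On the event of $k$ observations, the two priors give the measures
$$\alpha_k^+\mathsf M_k^0+\alpha_k^-\mathsf M_k^1\qquad\text{and}\qquad\alpha_k^+\mathsf M_k^1+\alpha_k^-\mathsf M_k^0 .$$
These share the part $\min(\alpha_k^+,\alpha_k^-)(\mathsf M_k^0+\mathsf M_k^1)$. By the log-sum inequality, the divergence for one cell is at most $3\beta^2\sum_{k\ge2}k|\alpha_k^+-\alpha_k^-|$. Moreover,
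$$k(\alpha_k^+-\alpha_k^-)=\frac\omega z\int p_{k-1}\,d\nu .$$
By (16), the divergence over all cells is at most
$$6N\omega\beta^2e^{-J}=600\,n\beta^2e^{-J}\le1/2 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

**Conclusion.** On the event used for (17), $\sum_j\omega_j\ge50n$. By Chebyshev's inequality, the sample then has fewer than $n$ observations with probability at most $0.021$.

When there are at least $n$ observations, apply $\tilde\tau_n$ to the first $n$, and choose prior 1 if it exceeds $\beta d/2$. In all other cases choose prior 0. The two error probabilities of this test sum to at least $1/2$. The exceptional events have probability at most $0.087$ under each prior.

Hence, under one of the priors, with probability at least $0.16$ there are $n$ observations and $|\tilde\tau_n-\tau(w_P)|\ge\beta d/4$. Given $P$ and the sample size, these observations are independent draws from $P$. It follows that
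$$\sup_{P\in\mathcal P_0}E|\tilde\tau_n-\tau(w_P)|\ge\beta d/25 .$$
Since $J\ge dN/(1.12\times10^7\,n)-1$, this proves Theorem 4.

**Corollary 2.** For sufficiency, take $M=n$ in Theorems 1 and 3(a). For necessity, the gain condition gives $D(w_P)\ge d:=(\Gamma_0-\kappa)/\delta$ on $\mathcal P_0$. By Theorem 4, error $O(n^{-1/2})$ forces $N(32\varepsilon_n/d)=O(n)$, and error $o(1)$ forces $N(32\varepsilon_n/d)=O(n\log n)$. The two stated orders follow from Proposition 2. ∎
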